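# LOL Dominates PCA for Two Gaussian Classes: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Linear Optimal Low-rank projection (LOL) reduces dimension by keeping the difference of the class means together with the leading within-class eigenvectors. For two Gaussian classes, Vogelstein et al. proved that LOL retains at least as much Chernoff information as reduced-rank linear discriminant analysis (rrLDA) and, under further conditions, at least as much as principal components analysis (PCA). We prove both comparisons by exhibiting a single vector in the LOL subspace. The rrLDA comparison takes one line of arithmetic. The PCA comparison rests on the fact that a constant can always be placed between a rising sequence and a falling one. The argument also removes the further conditions: LOL is strictly better than either competitor unless that competitor is already Bayes optimal.**

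A projection used before classification should be judged by how well it keeps the classes apart. For two Gaussian classes with mean difference $\delta$ and common covariance $\Sigma$, all of the separation lies along Fisher's direction $\beta=\Sigma^{-1}\delta$ [1]. This direction is hard to estimate when there are many features, so one often projects onto $d$ more accessible directions first.

Three choices are relevant here. First, PCA takes the top $d$ eigenvectors of the pooled covariance. Second, rrLDA, in the terminology of Vogelstein et al. [2], takes the top $d$ eigenvectors of $\Sigma$. Third, their method LOL takes $\delta$ and the top $d-1$ eigenvectors of $\Sigma$.

The analysis in [2] computes the Chernoff information [3] of each projection, using a partitioned matrix inverse and two applications of the Sherman–Morrison–Woodbury formula. For rrLDA, the resulting difference is shown to be nonnegative. For PCA, its sign is left as a condition, which is then studied with limit theorems under a random model for $\delta$.

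We compare the projections without computing their information. *A subspace is good exactly when it passes close to $\beta$, so it suffices to find one LOL vector that is as close to $\beta$ as the competitor's best vector.*

### The Geometric Intuition of the Proof

Use coordinates in which $\Sigma$ is diagonal, with variances $\lambda_1\ge\dots\ge\lambda_p$. Describe a direction by the weight that it puts on each $\delta_i$. LOL can match Fisher's weights exactly for $i<d$, so only the remaining coordinates need attention.

| Direction | Weights for $i=d,\dots,p$ | Trend in $i$ |
|---|---|---|
| Fisher's $\beta$ | $1/\lambda_i$ | rising |
| LOL | any one constant | flat |
| Best for rrLDA | $1/\lambda_d,0,\dots,0$ | falling |
| Best for PCA | nonnegative combination of terms $1/(t-\lambda_i)$, with $t>\lambda_i$ | falling |

Both competitors slope the wrong way. A horizontal line drawn between the rising and falling weights is at least as close to Fisher's weights in every coordinate, and LOL can use that line.

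### When Does LOL Win?

> **Main Theoretical Result.** *For two Gaussian classes with a common covariance, LOL retains at least as much Chernoff information as rrLDA and as PCA, for every number of features $p$ and every embedding dimension $d$. It retains strictly more unless the competing projection is Bayes optimal. Outside that case, the sample version of LOL is also strictly better in expectation once the sample is large enough.*

Appendix A fixes the definitions, and Appendix B contains the proofs. Lemma 1 and Theorems 1 and 2 are the whole proof of the population comparison. The remarks after them recover the exact formulas of [2] and its criterion for other linear projections. We then revisit its random model and treat finite samples, including cases with $p\ge n$.

## Discussion

The population proof uses the Pythagorean theorem, the eigenvector equation, and the fact that adding a positive semidefinite matrix cannot lower an eigenvalue. The only matrix it inverts is diagonal. Since the PCA comparison holds for every $\delta$, no probabilistic argument is needed to justify a condition on $\delta$.

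The closest earlier work is [2]. The LOL projection, the use of Chernoff information, the statement of Theorem 1, and the formulas in Remarks 1 and 2 all appear there. Chang [4] had earlier studied the Mahalanobis distance retained by principal components of a Gaussian mixture. Chen and Kortje [5] point out that $\beta$ alone retains all of the information and so dominates LOL. Niu, Hao and Dong [6] use the leading eigenvectors of a weighted sum of the within-class and between-class covariances. Theorem 2 covers the two-class population version of their method, for every weight. We know of no earlier proof that LOL dominates PCA without conditions.

Several ingredients are borrowed. Comparing linear methods through their weights in an eigenbasis is standard in regression [7]. De Jong [8] proved that partial least squares fits at least as closely as principal components regression, and Phatak and de Hoog [9] reproved this through the connection with conjugate gradients. For $d=1$, LOL is the first partial least squares direction, and the inequality in Theorem 2 is the one-component case of their result. For larger $d$ the subspaces differ. The formula for the eigenvectors of a rank-one update is classical [10].

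Our proof uses the fact that the between-class covariance has rank one. It does not settle the multiclass comparison left open in [2].

## A. Background and Formal Definitions

### A.1 The Gaussian Model

Let $X\mid Y=y\sim\mathcal N(\mu_y,\Sigma)$ in $\mathbb R^p$ for $y\in\{0,1\}$, with $\Sigma$ positive definite and class priors $\pi_0,\pi_1>0$. Put $\delta=\mu_1-\mu_0$ and $\beta=\Sigma^{-1}\delta$.

Let $u_1,\dots,u_p$ be orthonormal eigenvectors of $\Sigma$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$. Unless stated otherwise, coordinates refer to this basis, so $\beta_i=\delta_i/\lambda_i$. We write $|x|$ for the Euclidean norm and set
$$\langle x,y\rangle_\Sigma=x^\top\Sigma y,\qquad \|x\|_\Sigma^2=\sum_i\lambda_ix_i^2 .$$
The orthogonal projection onto a subspace $V$ in this inner product is $\Pi_V$. Note that $\langle x,\beta\rangle_\Sigma=x^\top\delta$.

### A.2 The Three Projections

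The pooled covariance is
$$T=\Sigma+c\,\delta\delta^\top,\qquad c=\pi_0\pi_1 .$$
The population results below hold for every $c>0$. Let $w_1,\dots,w_p$ be orthonormal eigenvectors of $T$, with eigenvalues $t_1\ge\dots\ge t_p$. Ties in either eigenbasis may be broken arbitrarily. For $1\le d\le p$, the LOL, rrLDA and PCA subspaces are
$$L=\operatorname{span}(\delta,u_1,\dots,u_{d-1}),\qquad R=\operatorname{span}(u_1,\dots,u_d),\qquad W=\operatorname{span}(w_1,\dots,w_d).$$
For every real $\alpha$, the subspace $L$ contains
$$z(\alpha)=(\beta_1,\dots,\beta_{d-1},\ \alpha\delta_d,\dots,\alpha\delta_p),$$
because this vector differs from $\alpha\delta$ only in its first $d-1$ coordinates.

## B. Theorems and Proofs

### B.1 Chernoff Information as a Distance

The Chernoff information between densities $h_0$ and $h_1$ is
$$\sup_{0<s<1}\Big(-\log\int h_0^sh_1^{1-s}\Big).$$
Given a basis $x_1,\dots,x_m$ of a subspace $V$, let $J(V)$ be eight times the Chernoff information between the two class distributions of $(x_1^\top X,\dots,x_m^\top X)$. A change of variables shows that the choice of basis is immaterial.

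**Lemma 1.** *For every subspace $V$,*
$$J(V)=\|\Pi_V\beta\|_\Sigma^2=\delta^\top\Pi_V\beta=\|\beta\|_\Sigma^2-\min_{v\in V}\|\beta-v\|_\Sigma^2 .$$

*Proof.* Choose the basis to be $\Sigma$-orthonormal. The projected classes then have identity covariance. Their mean difference has entries $\langle x_k,\beta\rangle_\Sigma$, so its length is $\Delta=\|\Pi_V\beta\|_\Sigma$. Completing the square gives $-\log\int h_0^sh_1^{1-s}=s(1-s)\Delta^2/2$, whose maximum is $\Delta^2/8$. The other two equalities hold because $\beta-\Pi_V\beta$ is $\Sigma$-orthogonal to $V$. ∎

The projected problem is thus a pair of unit Gaussians at distance $\sqrt{J(V)}$. A larger $J$ therefore also means a smaller Bayes error, and $V$ is Bayes optimal exactly when $\beta\in V$.

### B.2 Comparing the Projections

**Theorem 1.** *We have*
$$J(L)-J(R)\ge\frac1{\lambda_d}\sum_{i>d}\delta_i^2 .$$
*In particular $J(L)\ge J(R)$, strictly unless $\beta\in R$.*

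*Proof.* The squared distance from $\beta$ to $R$ is $\sum_{i>d}\delta_i^2/\lambda_i$. Apply Lemma 1 with the vector $z(1/\lambda_d)\in L$:
$$J(L)-J(R)\ge\sum_{i>d}\delta_i^2\left[\frac1{\lambda_i}-\lambda_i\Big(\frac1{\lambda_i}-\frac1{\lambda_d}\Big)^2\right]=\sum_{i>d}\frac{\delta_i^2}{\lambda_d}\Big(2-\frac{\lambda_i}{\lambda_d}\Big)\ge\sum_{i>d}\frac{\delta_i^2}{\lambda_d}.\qquad∎$$

**Theorem 2.** *We have $J(L)\ge J(W)$, strictly unless $\beta\in W$.*

*Proof.* Let $v=\Pi_W\beta$, let $a_j=w_j^\top\delta$, and let $S=\{i\ge d:\delta_i\ne0\}$.

*The PCA weights fall.* For $j\le d$ we have $w_j^\top\Sigma v=a_j$. Since $\Sigma=T-c\delta\delta^\top$ and $\delta^\top v=J(W)$, this reads $t_jw_j^\top v=(1+cJ(W))a_j$. Hence
$$v=\big(1+cJ(W)\big)\sum_{j\le d}\frac{a_j}{t_j}\,w_j. \tag{1}$$
The $i$th coordinate of $Tw_j=t_jw_j$ is
$$(t_j-\lambda_i)(w_j)_i=c\,a_j\delta_i. \tag{2}$$
Because $T-\Sigma$ is positive semidefinite, $t_j\ge\lambda_j\ge\lambda_i$ for $j\le d\le i$. If also $i\in S$ and $a_j\neq0$, then (2) forces $t_j>\lambda_i$. Substituting (2) into (1) gives
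$$f_i:=\frac{v_i}{\delta_i}=c\big(1+cJ(W)\big)\sum_{j\le d,\ a_j\ne0}\frac{a_j^2}{t_j(t_j-\lambda_i)}\qquad(i\in S). \tag{3}$$
So, as $i$ increases through $S$, the sequence $f_i$ is nonincreasing, while $1/\lambda_i$ is nondecreasing.

*A constant fits in between.* Put $\alpha=\max_{k\in S}\min(f_k,1/\lambda_k)$, or $\alpha=0$ if $S$ is empty. For $i,k\in S$, we have $f_k\le f_i$ when $k\ge i$, and $1/\lambda_k\le1/\lambda_i$ when $k\le i$. Therefore
$$\min(f_i,1/\lambda_i)\le\alpha\le\max(f_i,1/\lambda_i)\qquad(i\in S).$$
Let $z=z(\alpha)\in L$. For $i\in S$, multiplying by $\delta_i$ shows that $z_i$ lies between $v_i$ and $\beta_i$. For $i\notin S$, we have $z_i=\beta_i$. Thus $\|\beta-z\|_\Sigma\le\|\beta-v\|_\Sigma$, with equality only if $z=v$. Lemma 1 gives $J(L)\ge J(W)$.

*Equality.* Suppose that $J(L)=J(W)$. We may assume $\delta\ne0$, since otherwise $\beta=0\in W$. Then $J(L)>0$, because $\delta\in L$ and $\langle\delta,\beta\rangle_\Sigma>0$. So $v\neq0$, and some $a_j$ with $j\le d$ is nonzero. By (3), $f_i$ is then a strictly increasing function of $\lambda_i$. But $z=v$ makes $f_i$ constant on $S$, so $\lambda_i$ is constant on $S$. Hence $\beta\in L$, which gives $J(W)=J(L)=\|\beta\|_\Sigma^2$ and $\beta\in W$. ∎

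**Remark 1 (exact values).** Let $H$ be a subspace, let $x$ be a vector, and put $\bar x=x-\Pi_Hx$. Lemma 1 and the Pythagorean theorem give
$$J(H+\mathbb Rx)=J(H)+G_H(x),\qquad G_H(x)=\frac{(\delta^\top\bar x)^2}{\bar x^\top\Sigma\bar x}, \tag{4}$$
where $0/0$ is read as $0$. For $H=\operatorname{span}(u_1,\dots,u_{d-1})$, passing to $\bar x$ sets the first $d-1$ coordinates to zero. Taking $x=\delta$ and $x=u_d$ yields
$$J(L)=\sum_{i<d}\frac{\delta_i^2}{\lambda_i}+\frac{\big(\sum_{i\ge d}\delta_i^2\big)^2}{\sum_{i\ge d}\lambda_i\delta_i^2},\qquad J(R)=\sum_{i\le d}\frac{\delta_i^2}{\lambda_i}.$$
Multiplying (1) by $\delta^\top$ yields $J(W)=(1+cJ(W))q$, where $q=\sum_{j\le d}a_j^2/t_j$. Thus $J(W)=q/(1-cq)$, which is $4q/(4-q)$ for equal priors. Subtracting gives the identities in Theorems 1 and 2 of [2], which are also written without the factor $1/8$.

**Remark 2 (other projections).** Consider any projection with directions $x_1,\dots,x_d$, and let $H=\operatorname{span}(x_1,\dots,x_{d-1})$. By (4), replacing $x_d$ with $\delta$ is a strict improvement if and only if $G_H(\delta)>G_H(x_d)$. This is the criterion in Remark 1 of [2].

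By Theorem 2, $J(L)\ge J(W)$ holds with probability one under any random model for $\delta$. In the model of [2, Proposition 1], PCA typically retains no information at all.

**Proposition 1.** *Suppose that, in the original coordinates, $\Sigma$ is block diagonal, its leading $d\times d$ block has eigenvalues $\lambda_1,\dots,\lambda_d$, and $\gamma=\lambda_d-\lambda_{d+1}>0$. Let the entries of $\delta$ in these coordinates be independent, each equal to $0$ with probability $\epsilon$ and otherwise drawn from $\mathcal N(\tau,\sigma^2)$ with $\sigma>0$. Then*
$$\mathbb P\big[J(L)>J(W)=0\big]\ge\epsilon^d\Big(1-\epsilon^{p-d}-\frac{c\,p(1-\epsilon)(\tau^2+\sigma^2)}{\gamma}\Big).$$

*Proof.* Condition on the first $d$ entries of $\delta$ being zero, an event of probability $\epsilon^d$. If $0<c|\delta|^2<\gamma$, then $T$ is block diagonal and its second block has all eigenvalues below $\lambda_d$. In that case $W=R$ and $J(W)=0<J(L)$. The conditional probability that $\delta=0$ is $\epsilon^{p-d}$. Markov's inequality bounds the conditional probability that $c|\delta|^2\ge\gamma$ by the last term. ∎

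Suppose that $p(1-\epsilon)\to\theta>0$ with $d$ fixed, and that $\gamma\to\infty$ at any rate. The bound then tends to $1-e^{-\theta}$, which is also the limit of $\mathbb P[\delta\ne0]$. So the event has probability tending to one, given that the classes differ. The bound $\epsilon^d$ stated in [2] needs this correction, since every method has $J=0$ when $\delta=0$.

### B.3 Finite Samples

For a matrix $A$, write $J(A)$ for the value of $J$ on its column space, always evaluated under the true distribution. Write $\|A\|$ for the operator norm.

**Lemma 2.** *Let $A$ have full column rank, and put $K_A=\big(\lambda_1/\lambda_{\min}(A^\top\Sigma A)\big)^{1/2}$. Every matrix $\hat A$ of the same size satisfies*
$$|J(\hat A)-J(A)|\le4K_A\|\beta\|_\Sigma^2\,\|\hat A-A\| .$$

*Proof.* Put $\eta=K_A\|\hat A-A\|$. Since $0\le J\le\|\beta\|_\Sigma^2$, we may assume $\eta\le1/2$. Then, for every $x$,
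$$\|\hat Ax-Ax\|_\Sigma\le\eta\|Ax\|_\Sigma\le2\eta\|\hat Ax\|_\Sigma .$$
So each vector $y$ in either column space is within $2\eta\|y\|_\Sigma$ of the other space. Applied to the two projections of $\beta$, this shows that the distances from $\beta$ to the two spaces differ by at most $2\eta\|\beta\|_\Sigma$. Both distances are at most $\|\beta\|_\Sigma$, so their squares differ by at most $4\eta\|\beta\|_\Sigma^2$. Now use Lemma 1. ∎

Let $V$ be either $R$ or $W$, and let the columns of $B$ be the $d$ eigenvectors spanning it. Let $A=[\delta\mid u_1\mid\dots\mid u_{d-1}]$. If $\delta$ is redundant, omit it from $A$ and omit its estimate from $\hat A$, which can only lower $J(\hat A)$. Put
$$\rho=\frac{J(L)-J(V)}{4\max(K_A,K_B)\|\beta\|_\Sigma^2}.$$
By Theorems 1 and 2, $\rho>0$ whenever $\beta\notin V$.

For the sample versions, draw $\pi_yn$ independent points from each class $y$. Let $\hat\delta$ and $\hat\Sigma$ be the sample mean difference and the within-class sample covariance with divisor $n$. The pooled sample covariance is $\hat T=\hat\Sigma+c\hat\delta\hat\delta^\top$. Define $\hat L$ and $\hat V$ from these as in A.2.

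**Corollary 3.** *Suppose that $\beta\notin V$.*

*(a) Any estimators with $\mathbb E\|\hat A-A\|+\mathbb E\|\hat B-B\|<\rho$ satisfy $\mathbb EJ(\hat A)>\mathbb EJ(\hat B)$.*

*(b) For all sufficiently large $n$, we have $\mathbb EJ(\hat L)>\mathbb EJ(\hat V)$. If ties allow several choices of $V$, we assume here that none contains $\beta$.*

*(c) Suppose that the eigenvalue gaps at the cutoffs defining $L$ and $V$ are positive. Then the sample size needed in (b) is bounded in terms of these gaps, $\rho$, $c$, $|\delta|$ and $\operatorname{tr}\Sigma$. It has no other dependence on $p$, so $p\ge n$ is allowed.*

*Proof.* (a) Apply Lemma 2 to $A$ and to $B$, and take expectations.

(b) Almost surely, $(\hat\delta,\hat\Sigma,\hat T)\to(\delta,\Sigma,T)$. Fix such an outcome, and take a subsequence along which $J(\hat L)-J(\hat V)$ tends to its lower limit. By compactness, the ordered sample eigenbases converge along a further subsequence. Their limits are ordered eigenbases of $\Sigma$ and $T$. By Lemma 2, the lower limit is at least $J(L)-J(V)$ for those bases, which is positive. The differences are uniformly bounded, so Fatou's lemma gives the claim.

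(c) We use the following case of [11, Theorem 2]. Let $M$ and $\hat M$ be symmetric, let $U$ and $\hat U$ hold their top $m$ orthonormal eigenvectors, and let $g>0$ be the gap between the $m$th and $(m+1)$st eigenvalues of $M$. Then some orthogonal matrix $O$ satisfies
$$\|\hat UO-U\|_F\le2^{3/2}\|\hat M-M\|_F/g.$$
Now $\hat\delta\sim\mathcal N(\delta,\Sigma/(cn))$, and $n\hat\Sigma$ is Wishart with $n-2$ degrees of freedom. Therefore
$$\mathbb E|\hat\delta-\delta|^2=\frac{\operatorname{tr}\Sigma}{cn},\qquad \mathbb E\|\hat\Sigma-\Sigma\|_F^2=\frac{(n-2)(\operatorname{tr}\Sigma)^2+(n+2)\operatorname{tr}(\Sigma^2)}{n^2}\le\frac{2(\operatorname{tr}\Sigma)^2}{n}.$$
Also
$$\|\hat T-T\|_F\le\|\hat\Sigma-\Sigma\|_F+2c|\delta|\,|\hat\delta-\delta|+c|\hat\delta-\delta|^2 .$$
Multiplying by $O$ does not change a column space. After these rotations, the expected errors in (a) are at most $Cn^{-1/2}$, where $C$ depends only on the gaps, $c$, $|\delta|$ and $\operatorname{tr}\Sigma$. So $n>(C/\rho)^2$ suffices. ∎

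**Remark 3.** Corollary 4 of [2] states the strict inequality in expectation for a sparse spiked covariance, with sample size constants chosen after the model is fixed. Part (b) needs no sparse or spiked structure. Part (a) applies to any estimator that is consistent in mean, including a sparse one.

Some control of $\hat\delta$ is necessary as $p$ grows. For example, take $d=1$, $\Sigma=\operatorname{diag}(2,1,\dots,1)$ and $\delta=u_1+u_2$. If $p/n\to\infty$, then $J(\hat L)\le(\delta^\top\hat\delta)^2/|\hat\delta|^2\to0$ in probability, whereas any consistent estimate of $u_1$ has $J\to1/2$.
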